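# Sharp induced bounds on superoptimal regimes with time-varying treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Superoptimal regimes take the treatment that a decision maker intends to give as an input. For one binary treatment, Laurendeau, Sarvet and Stensrud (2024) proved that bounds on conventional counterfactual means induce bounds for these regimes, and that sharpness carries over. We extend their theorem to any number of treatment times in the instrumental variable model, allowing arbitrary covariates, bounded outcomes and persistent unmeasured confounding. The value of a regime is now an alternating sum of unidentified terms. We show that, with balanced instruments, the conventional lower bound can be inserted in every term, including those with a negative sign. The resulting closed-form bounds are valid without monotonicity. They are sharp for all regimes if and only if the conventional bounds are sharp for static regimes. In that case, backward recursions give sharp bounds on the superoptimal value and on the conditional effects that determine the superoptimal regime. We prove that balance is necessary and find the best multiplicative correction for other designs. Under balance, sample means estimate the bounds for a given regime at the minimax rate.

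*Keywords: Natural treatment value, Dynamic treatment regimes, Partial identification, Time-varying instruments*

## 1 Introduction

Long-term care consists of a sequence of decisions. At each of them, the clinician usually knows something about the patient that is missing from the record. The treatment that the clinician intends to give, called the natural treatment value (Richardson and Robins, 2013), carries some of this information. The best rule that uses this intention is called superoptimal. It does at least as well as the clinician and as every rule based on recorded covariates (Stensrud et al., 2024).

The information that makes such rules useful also confounds the data, so their values can often only be bounded. For a single binary treatment $A$, Laurendeau et al. (2024, Proposition 1) showed that bounds on $\mathbb E(Y^a\mid L)$ induce bounds on $\mathbb E(Y^1-Y^0\mid A,L)$, and that the latter are sharp exactly when the former are. They left time-varying treatments open, mentioning time-varying instruments in particular.

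Their argument works because each target contains only one unidentified quantity. When a regime overrides the decision maker repeatedly, several unidentified quantities enter with alternating signs. Interval arithmetic remains valid, but it adds up the widths of all these terms.

### 1.1 Our contribution

We give closed-form bounds for every regime that uses the history of natural treatment values. When each instrument is a fair coin, the bounds need no monotonicity assumption. They are sharp for all regimes simultaneously if and only if the conventional bounds are sharp for static regimes, and we express this condition as inequalities on the observed law (Theorem 1). Under the same condition, we obtain sharp bounds on the superoptimal value. For discrete covariates, we also obtain an exact criterion for identifying each superoptimal decision (Theorem 2).

The point-treatment theorem holds in any model, whereas ours concerns instruments and is sharp on a specified set of laws. We show that restrictions of this kind are unavoidable. From two treatment times onward, no model-free transfer theorem exists (Corollary 1 and the discussion after it). Over all observed laws, the sharp upper bound on the superoptimal value is NP-hard to compute (Proposition 2).

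### 1.2 Relation to previous work

The closest work is Laurendeau et al. (2026). They define longitudinal superoptimal regimes and describe an experiment suited to identifying them, which randomizes between treatment, control and free choice at every time. Identity (3) below expresses the idea behind that design. They also give an instrumental variable (IV) setting in which identifying the superoptimal regime requires stronger assumptions than identifying the conventional optimal regime. Their focus is on *initiation regimes*, which stop using natural values after the first override. To our knowledge, closed-form sharp IV bounds were not available for regimes that keep using them. Section 4 shows that the data can establish an advantage of such regimes over every initiation regime, amounting to almost the whole outcome range.

Chen and Zhang (2023) and Han (2024) study regimes with time-varying instruments that do not use natural values. Han obtains sharp bounds from linear programs over response types, whose number is doubly exponential in the horizon. He allows earlier instruments to affect later treatments directly, which we exclude.

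Our conventional bounds are those of Robins (1989) and Manski (1990), applied to full adherence. For one treatment time, monotonicity is known not to narrow the bounds on counterfactual means when its testable implications hold (Balke and Pearl, 1997; Kitagawa, 2015, 2021; Bai et al., 2024). It can matter for other parameters (Kamat, 2018). We find that, for longitudinal natural-value regimes, the answer depends on the randomization probabilities.

Products of instrument contrasts have been used for point identification under monotonicity (Blackwell and Pashley, 2023; Picchetti, 2026) and under restrictions on compliance types (Michael et al., 2024). Cancelling defiers against compliers is also a familiar device (de Chaisemartin, 2017). Our proofs use both ideas.

## 2 Data structure, estimands and basic properties

We observe $(L_1,Z_1,A_1,\dots,L_T,Z_T,A_T,Y)$ with law $P$. The instruments $Z_t$ and treatments $A_t$ are binary, and the covariates $L_t$ take values in standard Borel spaces. The outcome lies in a Borel set $\mathcal Y\subseteq[0,1]$ that contains $0$ and $1$. We write $\bar a_t=(a_1,\dots,a_t)$, $\bar a=\bar a_T$ and $X=(\bar L,Y)$.

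For each treatment sequence $\bar a$, an individual has potential covariates $L_t^{\bar a}$, compliance types $R_t^{\bar a}:\{0,1\}\to\{0,1\}$ and a potential outcome $Y^{\bar a}$. The variables $L_t^{\bar a}$ and $R_t^{\bar a}$ depend on $\bar a$ only through $\bar a_{t-1}$. The four types are the constant functions $\mathsf 0$ and $\mathsf 1$, the complier $\mathsf c(z)=z$ and the defier $\mathsf d(z)=1-z$. Let $U$ collect all potential variables. Its law is unrestricted.

**Assumption 1 (Consistency and exclusion).** After treatments $\bar a_{t-1}$, the covariate is $L_t^{\bar a}$ and the natural treatment value is $S_t=R_t^{\bar a}(Z_t)$. After treatments $\bar a$, the outcome is $Y^{\bar a}$. In the observed data, $A_t=S_t$.

**Assumption 2 (Randomized instruments).** Given $U$ and all earlier variables, $Z_t=z$ with a known probability $\lambda_t(z\mid\bar l_t,\bar a_{t-1})$ that is bounded away from zero. This holds in the observed data and under every regime.

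Thus an instrument affects the future only through the treatment received, and natural values are formed in the same way when a regime is deployed. We call $(\lambda_t)$ the *design*, and say that it is *balanced* if $\lambda_t\equiv1/2$ for all $t$. Equal-allocation encouragement is balanced. So is a continuous instrument split at its conditional median, since its rank within each half can be included in $U$.

**Definition 1 (Regimes).** A regime $g$ assigns $a_t$ with probability $g_t(a_t\mid h_t)$, where $h_t=(\bar l_t,\bar s_t,\bar a_{t-1})$. It *overrides* at time $t$ if $a_t\ne s_t$. An *initiation regime* ignores all natural values that arise after its first override. The value of $g$ is $V(g)=\mathbb E(Y^g)$, and the superoptimal value is $V_{\sup}=\sup_gV(g)$.

Initiation regimes include the observed regime and all regimes that use only covariates and past treatments.

A *pattern* is a vector $\bar s\in\{0,1,*\}^T$. With $S_t^{\bar a}$ denoting the natural value under the static regime $\bar a$, define
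$$
Q_{\bar a,\bar s}(B)=\Pr\big(X^{\bar a}\in B,\ S_t^{\bar a}=s_t\text{ whenever }s_t\ne *\big).
$$
Put $g(\bar a\,\|\,\bar s,\bar l)=\prod_tg_t(a_t\mid h_t)$. Given $U$, the probability of $(\bar s,\bar a)$ under $g$ is $g(\bar a\,\|\,\bar s,\bar L^{\bar a})$ times the probability of $\bar s$ under $\bar a$. Hence
$$
V(g)=\sum_{\bar a,\bar s\in\{0,1\}^T}\int y\,g(\bar a\,\|\,\bar s,\bar l)\,dQ_{\bar a,\bar s}. \tag{1}
$$
Replacing $y$ by $1-y$ gives $1-V(g)$.

## 3 Identification

### 3.1 Preliminary definitions

Let $\mathcal M_P$ be the set of laws of $U$ that generate $P$ under Assumptions 1 and 2. We assume that it is nonempty. Bounds on a parameter are *valid* if they hold throughout $\mathcal M_P$, and *sharp* if they equal its infimum and supremum over $\mathcal M_P$.

Let $\omega_t=\mathbb 1(Z_t=A_t)/\lambda_t(A_t\mid\bar L_t,\bar A_{t-1})$. For a pattern with override times $D=\{t:s_t=1-a_t\}$, define the observable signed measure
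$$
K_{\bar a,\bar s}(B)=\mathbb E\Big[\mathbb 1(\bar A=\bar a,X\in B)\prod_{t:s_t=*}\omega_t\prod_{t\in D}(\omega_t-1)\Big]. \tag{2}
$$
If $D$ is empty, this is the conventional lower bound on $Q_{\bar a,\bar s}$. It corresponds to encouraging $a_t$ at the starred times and discarding everyone who fails to take $\bar a$.

For general $D$, expanding $\mathbb 1(S_t=1-a_t)=1-\mathbb 1(S_t=a_t)$ gives
$$
Q_{\bar a,\bar s}=\sum_{F\subseteq D}(-1)^{|D\setminus F|}Q_{\bar a,\bar s[F]}, \tag{3}
$$
where $\bar s[F]$ replaces $s_t$ by $*$ on $F$ and by $a_t$ on $D\setminus F$. Formula (2) results from inserting the conventional *lower* bound in every term of (3), whatever its sign.

**Definition 2 (Induced bounds).** For a regime $g$, let
$$
\psi_g=\sum_{\bar s\in\{0,1\}^T}g(\bar A\,\|\,\bar s,\bar L)\prod_{t:s_t\neq A_t}(\omega_t-1),
$$
$$
\mathbf L(g)=\mathbb E(Y\psi_g),\qquad \mathbf U(g)=1-\mathbb E\{(1-Y)\psi_g\}.
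$$

Equivalently, we replace $Q$ by $K$ in (1) and in the corresponding formula for $1-V(g)$. In a balanced design, $\omega_t-1=(2Z_t-1)(2A_t-1)$ is just a sign. For a static regime, $\psi_{\bar a}=\mathbb 1(\bar A=\bar a)\prod_t\omega_t$, and we call $\mathbf L(\bar a)$ and $\mathbf U(\bar a)$ the *conventional bounds*.

Finally, let $\bar z^F$ agree with $\bar a$ exactly at the times in $F$. For $J\subseteq\{1,\dots,T\}$, set
$$
\mu_{\bar a,J}(B)=\sum_{F\subseteq J}(-1)^{|J\setminus F|}\,
\mathbb E\left[\frac{\mathbb 1(\bar Z=\bar z^F,\bar A=\bar a,X\in B)}{\prod_t\lambda_t(Z_t\mid\bar L_t,\bar A_{t-1})}\right].
$$
In a balanced design, the expectation equals $P(\bar A=\bar a,X\in B\mid\bar Z=\bar z^F)$.

### 3.2 Identification results

Assumptions 1 and 2 are in force throughout, and proofs are in the Appendix. The first result quantifies how far the substitution in (3) can overshoot.

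**Proposition 1.** Fix $\bar a$ and a pattern $\bar s$ with override times $D$. Let $p_t=\lambda_t(a_t\mid\bar l_t,\bar a_{t-1})$ and
$$
c=c_{\bar a,\bar s}(\bar l)=\min_{J\subseteq D,\ |J|\text{ even}}\ \prod_{t\in J}\frac{p_t}{1-p_t},
$$
where the empty product is $1$.

(a) For every bounded measurable $f\ge0$, we have $\int f\,dQ_{\bar a,\bar s}\ge\int cf\,dK_{\bar a,\bar s}$.

(b) We have $c=1$ if and only if $p_t+p_u\ge1$ for all distinct $t,u\in D$.

(c) If the design does not depend on the history, the constant is optimal. There is a law with $\int y\,dQ_{\bar a,\bar s}=c\int y\,dK_{\bar a,\bar s}>0$ whose observed margin can also be generated without defiers.

The constant is $1$ when there is a single override, as in the point-treatment setting. In a balanced design it is $1$ for any number of overrides. This leads to our main result.

**Theorem 1 (Induced bounds at any horizon).** Suppose that the design is balanced.

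(a) For every regime $g$, we have $\mathbf L(g)\le V(g)\le\mathbf U(g)$.

(b) The following statements are equivalent.

- (i) The conventional bounds are sharp for every static regime.
- (ii) The induced bounds are sharp for every regime.
- (iii) Every $\mu_{\bar a,J}$ is a nonnegative measure.
- (iv) Some law in $\mathcal M_P$ has no defiers.

When they hold, a single law in $\mathcal M_P$ attains $\mathbf L(g)$ for all $g$, and a single law attains $\mathbf U(g)$ for all $g$.

(c) Suppose that, under some law in $\mathcal M_P$, an individual following $g$ is a defier at one or more times with probability $\delta$. Then each induced bound for $g$ is within $2\delta$ of the sharp bound.

For an arbitrary design, (a) and (b) hold with "regime" restricted to initiation regimes.

We call $P$ *regular* if it satisfies (iii). For $T=1$, this is the usual testable implication of monotonicity, and the conventional bounds then equal the Balke–Pearl bounds. Regularity always holds under one-sided noncompliance. It also allows the true law to contain defiers: with finite state spaces, it holds throughout a neighbourhood in the model of any law at which all $\mu_{\bar a,J}$ have full support.

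**Corollary 1 (Balance is necessary).** Let $T\ge2$, and suppose that the design does not depend on the history. The induced bounds are valid for all regimes at all regular laws if and only if the design is balanced.

This also rules out a model-free extension of the point-treatment theorem. Take an unbalanced design and a regular law at which the induced bounds fail for some $g$. The IV models with and without defiers give the same sharp bounds for every initiation regime, and hence for every conventional regime. They give different sharp bounds for $g$, by the following remark.

**Remark 1 (Other designs).** If defiers are excluded by assumption, Theorem 1 and Theorem 2 below hold for every design. Without that assumption, multiplying each term of $\psi_g$ by $c_{\bar A,\bar s}(\bar L)$ gives valid bounds for every design and regime, by Proposition 1(a). These corrected bounds need not be sharp.

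### 3.3 The superoptimal value and superoptimal decisions

When the covariate spaces are finite, we use the following notation. For a history $h=(\bar l_t,\bar s_t,\bar a_{t-1})$ and a treatment $a=a_t$, put
$$
K(h,a)=\mathbb E\Big[\mathbb 1(\bar L_t=\bar l_t,\bar A_t=\bar a_t)\prod_{j\le t:\,s_j\ne a_j}(\omega_j-1)\Big],\qquad K(h)=K(h,s_t).
$$
With $h_j$ denoting the initial segments of $h$, let
$$
M(h)=K(h)+\sum_{j<t}\{K(h_j)-K(h_j,a_j)\}.
$$
At time $T$, set $\alpha(h,a)=\int_{\{\bar l\}\times\mathcal Y}y\,dK_{\bar a,\bar s}$ and $\beta(h,a)=K(h,a)-\alpha(h,a)$. At earlier times, set
$$
\alpha(h,a)=\sum_{h'}\max_{a'}\alpha(h',a'),\qquad 
\beta(h,a)=\sum_{h'}\min_{a'}\beta(h',a'), \tag{4}
$$
where $h'$ ranges over the histories at time $t+1$ that extend $(h,a)$.

**Definition 3 ($h$-CATE).** Consider the individuals who have history $h$ when $\bar a_{t-1}$ is assigned. The conditional average treatment effect $\Delta(h)$ is the difference in their mean outcome between assigning $1$ and assigning $0$ at time $t$, each followed by the best continuation. The superoptimal decision is $g_{\sup}(h)=\mathbb 1\{\Delta(h)>0\}$.

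**Theorem 2.** Suppose that the design is balanced and $P$ is regular.

(a) The sharp bounds on $V_{\sup}$ are $\sup_g\mathbf L(g)$ and $\sup_g\mathbf U(g)$. With finite covariate spaces, they equal
$$
\sum_{h_1}\max_a\alpha(h_1,a)\qquad\text{and}\qquad1-\sum_{h_1}\min_a\beta(h_1,a).
$$

(b) With finite covariate spaces and $K(h)>0$, the sharp bounds on the $h$-CATE are
$$
\frac{\alpha(h,1)+\beta(h,0)}{M(h)}-1\ \le\ \Delta(h)\ \le\ 1-\frac{\alpha(h,0)+\beta(h,1)}{M(h)}. \tag{5}
$$
Both are attained. Thus $g_{\sup}(h)$ is identified if and only if the lower bound is positive or the upper bound is nonpositive.

For $T=1$ and $h=(l,0)$, the lower bound in (5) becomes
$$
\frac{\mathbf L_1(l)-\mathbb E(Y\mid L=l)}{P(A=0\mid L=l)},\qquad \mathbf L_1(l)=\mathbb E(YA\mid Z=1,L=l),
$$
which is the induced bound of Laurendeau et al. (2024). After an override, the probability of the conditioning event is itself only partially identified. The denominator $M(h)$ is its largest possible value.

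The recursions (4) take time polynomial in the size of the observed probability table. Unless P = NP, no procedure of that complexity is sharp at all laws.

**Proposition 2.** Without regularity, computing the sharp upper bound on $V_{\sup}$ from a rational probability table is NP-hard. This holds for $T=2$, a balanced design and a three-valued outcome.

## 4 Case study: Natural values after the first override

Let $k\ge1$, $m=2^k$ and $T=2km+k$, with a balanced design and no covariates. An unmeasured subtype $\theta$ is uniform on $\{1,\dots,m\}$. Divide the first $2km$ times into $m$ blocks of length $2k$. An individual has type $\mathsf 1$ at time $t$ if $t$ is in block $\theta$ and all earlier treatments were $1$. In all other cases the individual is a complier. The outcome is $1$ if the first $2km$ treatments are $1$ and the last $k$ spell $\theta-1$ in binary, and it is $0$ otherwise.

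Here the natural values reveal the subtype, but following them almost always interrupts treatment. A good regime must record them while overriding them.

**Proposition 3.** For the resulting $P$, some regime has $\mathbf L(g)\ge1-1/m$, whereas every initiation regime has $\mathbf U(g)\le3/m$.

Thus, under every law in $\mathcal M_P$, the superoptimal regime beats all initiation regimes by at least $1-4/m$. This conclusion uses only the observed law and Assumptions 1 and 2.

## 5 Estimation

Given $n$ independent observations from a balanced design, let $\hat{\mathbf L}(g)$ and $\hat{\mathbf U}(g)$ be the sample means of $Y\psi_g$ and $1-(1-Y)\psi_g$. No nuisance functions are estimated, and no margin condition is needed.

**Proposition 4.** For every regime, both estimators are unbiased and have variance at most $2^T/n$. Conversely, every estimator of $\mathbf L(\bar a)$ has worst-case mean squared error at least $\min(1,2^T/n)/128$, even under perfect compliance.

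Using natural values therefore does not worsen the worst-case rate. By Chebyshev's inequality, moving both estimates outward by $\{2^{T+1}/(n\gamma)\}^{1/2}$ gives an interval that covers $V(g)$ with probability at least $1-\gamma$. This also applies to a regime learned from an independent sample, and the lower endpoint is then a lower confidence bound for $V_{\sup}$.

## 6 Future directions

At irregular laws the induced bounds can be improved, as the Balke–Pearl bounds already show for $T=1$. Proposition 2 leaves room for efficient approximations there. We also have no closed-form sharp bounds for general regimes in unbalanced designs that allow defiers. Treatments with more than two levels need a different argument, because an override then no longer determines the natural value.

## Appendix: Proofs

### A.1 A representation lemma

A sequence $\bar a_t$ is *reachable* for an individual if $a_j$ lies in the range of $R_j^{\bar a}$ for every $j\le t$.

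**Lemma A.1.** (a) For bounded measurable $f$,
$$
\int f\,dQ_{\bar a,\bar s}=\mathbb E\Big[f(X^{\bar a})\prod_tq_t\Big],\qquad
\int f\,dK_{\bar a,\bar s}=\mathbb E\Big[f(X^{\bar a})\prod_tk_t\Big].
$$
Here, with $p_t=\lambda_t(a_t\mid\bar L_t^{\bar a},\bar a_{t-1})$, the pair $(q_t,k_t)$ is given by the following table.

| $R_t^{\bar a}$ | $s_t=a_t$ | $s_t=*$ | $s_t=1-a_t$ |
|---|---|---|---|
| constant $a_t$ | $(1,1)$ | $(1,1)$ | $(0,0)$ |
| complier | $(p_t,p_t)$ | $(1,1)$ | $(1-p_t,1-p_t)$ |
| constant $1-a_t$ | $(0,0)$ | $(1,0)$ | $(1,0)$ |
| defier | $(1-p_t,1-p_t)$ | $(1,0)$ | $(p_t,-(1-p_t))$ |

(b) If no $R_t^{\bar a}$ is a defier, then $\prod_tk_t=\mathbb 1(\bar a\text{ is reachable})\prod_tq_t$.

(c) Changing potential variables indexed by unreachable sequences changes neither the set of reachable sequences nor $P$.

*Proof.* Given $U$, the instruments under the static regime $\bar a$ are independent, with $\Pr(Z_t=a_t\mid U)=p_t$. The probability that $R_t^{\bar a}(Z_t)$ fits $s_t$ is $q_t$, which gives the first formula. In the observed data,
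$$
\Pr(\bar Z=\bar z,\bar A=\bar a\mid U)=\prod_t\lambda_t(z_t\mid\bar L_t^{\bar a},\bar a_{t-1})\,\mathbb 1\{R_t^{\bar a}(z_t)=a_t\}, \tag{6}
$$
and $X=X^{\bar a}$ on this event. The sum over $\bar z$ in (2) therefore factorizes. Its $t$th factor is the probability that $R_t^{\bar a}(Z_t)=a_t$ when $s_t=a_t$, and it is $\mathbb 1\{R_t^{\bar a}(a_t)=a_t\}$ when $s_t=*$. At an override, it is the second quantity minus the first. This proves (a), and the first three rows of the table give (b).

For (c), extensions of unreachable sequences are unreachable. Whether a one-step extension of a reachable sequence is reachable depends on a type that has not been changed. Finally, the observed treatment sequence is always reachable, so the observed data involve no changed variable. ∎

### A.2 Proof of Proposition 1

(a) Fix $U$, and let $J$ be the set of times in $D$ at which the individual is a defier along $\bar a$. Outside $J$ we have $0\le k_t\le q_t$. On $J$ we have $k_t=-q_t(1-p_t)/p_t$. If $|J|$ is odd, then $\prod k_t\le0$. If $|J|$ is even, then
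$$
c\prod_tk_t\le c\prod_{t\in J}\frac{1-p_t}{p_t}\prod_tq_t\le\prod_tq_t.
$$
In both cases $c\prod k_t\le\prod q_t$, and Lemma A.1(a) gives the claim.

(b) A pair $\{t,u\}$ has product at least $1$ exactly when $p_t+p_u\ge1$. Every even set is a disjoint union of pairs, and the empty set has product $1$.

(c) Let $J$ attain the minimum. We use constant covariates and types that do not depend on past treatments. Everyone is a complier on $D\setminus J$ and has constant type $a_t$ outside $D$. Set $Y^{\bar a'}=1$ if $\bar a'=\bar a$ and $\bar a$ is reachable, and $Y^{\bar a'}=0$ otherwise. Then $Y=\mathbb 1(\bar A=\bar a)$.

Call a vector in $\{\mathsf0,\mathsf1,\mathsf c\}^J$ even or odd according to its number of compliers. The first population consists of one individual who is a defier throughout $J$, together with one individual for each odd vector. The second population has one individual for each even vector. Both have $N=(3^{|J|}+1)/2$ members. Multiplying the identity
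$$
\mathbb 1\{\mathsf d(z)=a\}=\mathbb 1\{\mathsf0(z)=a\}+\mathbb 1\{\mathsf1(z)=a\}-\mathbb 1\{\mathsf c(z)=a\} \tag{7}
$$
over the times in $J$ shows that the two populations generate the same $P$. The second has no defiers.

Since $|J|$ is even, every odd vector has a constant entry at some $t\in J$. If that constant is $a_t$, then $q_t=k_t=0$. Otherwise $Y^{\bar a}=0$. In the first population, therefore, only the defier contributes to the integrals:
$$
\int y\,dQ_{\bar a,\bar s}=\frac1N\prod_{t\in J}p_t\prod_{t\in D\setminus J}(1-p_t),\qquad
\int y\,dK_{\bar a,\bar s}=\frac1N\prod_{t\in D}(1-p_t).
$$
Their ratio is $c$. ∎

### A.3 Proof of Theorem 1

**Part (a).** Under balance, Proposition 1 gives $Q_{\bar a,\bar s}\ge K_{\bar a,\bar s}$. Inserting this in (1) gives $V(g)\ge\mathbf L(g)$. Using $1-y$ in place of $y$ gives $V(g)\le\mathbf U(g)$.

**Part (b), (ii) implies (i).** Static regimes are regimes.

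**(i) implies (iii).** Fix $\bar a$ and $J$, and abbreviate $R_t=R_t^{\bar a}$. By (6), under any law in $\mathcal M_P$,
$$
\mu_{\bar a,J}(B)=\mathbb E\{\mathbb 1(X^{\bar a}\in B)\,\xi\},
$$
where
$$
\xi=\prod_{t\in J}\big[\mathbb 1\{R_t(a_t)=a_t\}-\mathbb 1\{R_t(1-a_t)=a_t\}\big]\prod_{t\notin J}\mathbb 1\{R_t(1-a_t)=a_t\}. \tag{8}
$$
Let $G$ be the event that $R_t(a_t)=a_t$ for all $t$. We have $\xi\ge0$ on $G$, and $\xi\ge-1$ always. Lemma A.1(a) for the pattern $(*,\dots,*)$ gives
$$
V(\bar a)-\mathbf L(\bar a)=\mathbb E(Y^{\bar a}\mathbb 1_{G^c}),\qquad
\mathbf U(\bar a)-V(\bar a)=\mathbb E\{(1-Y^{\bar a})\mathbb 1_{G^c}\}.
$$
Consequently, for every Borel set $B$,
$$
\int_By\,d\mu_{\bar a,J}\ge\mathbf L(\bar a)-V(\bar a),\qquad
\int_B(1-y)\,d\mu_{\bar a,J}\ge V(\bar a)-\mathbf U(\bar a).
$$
The left sides depend only on $P$. By (i), each right side has supremum zero over $\mathcal M_P$. Both integrals are thus nonnegative, and their sum is $\mu_{\bar a,J}(B)$.

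**(iii) implies (iv).** We replace each defier by the signed combination in (7), and show that the part of the result that determines $P$ is nonnegative.

Let $\mathcal R_0=\{\mathsf0,\mathsf1,\mathsf c\}$. For $r,r'\in\mathcal R_0$, put $\rho(r\mid r')=\mathbb 1(r=r')$. Also put $\rho(\mathsf0\mid\mathsf d)=\rho(\mathsf1\mid\mathsf d)=1$ and $\rho(\mathsf c\mid\mathsf d)=-1$. For every type $r'$,
$$
\sum_{r\in\mathcal R_0}\rho(r\mid r')=1,\qquad
\sum_{r\in\mathcal R_0}\rho(r\mid r')\mathbb 1\{r(z)=a\}=\mathbb 1\{r'(z)=a\}. \tag{9}
$$
Take any law in $\mathcal M_P$. For $t\le T$ and $\bar r_t\in\mathcal R_0^t$, define the signed measure
$$
\nu_t(B;\bar a_{t-1},\bar r_t)=\mathbb E\Big[\mathbb 1(\bar L_t^{\bar a}\in B)\prod_{j\le t}\rho(r_j\mid R_j^{\bar a})\Big].
$$
Define $\nu_{T+1}(B;\bar a,\bar r)$ in the same way, with $X^{\bar a}$ in the indicator and the product over $j\le T$. By (9), for either value of $a_t$, integrating $(l_{t+1},r_{t+1})$ out of $\nu_{t+1}$ gives $\nu_t$. Here and below, this pair is read as $y$ when $t=T$.

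Call $(\bar a_t,\bar r_t)$ *matched* if each $r_j$ is either $\mathsf c$ or the constant $a_j$. Checking the four types gives
$$
\rho(\mathsf c\mid r')=\mathbb 1\{r'(a)=a\}-\mathbb 1\{r'(1-a)=a\},\qquad
\rho(\text{constant }a\mid r')=\mathbb 1\{r'(1-a)=a\}.
$$
By (8) and (iii), a matched pair $(\bar a,\bar r)$ therefore satisfies $\nu_{T+1}(\cdot\,;\bar a,\bar r)=\mu_{\bar a,J}\ge0$, where $J=\{t:r_t=\mathsf c\}$.

Backward induction now shows that $\nu_t(\cdot\,;\bar a_{t-1},\bar r_t)\ge0$ whenever $(\bar a_{t-1},\bar r_{t-1})$ is matched and $r_t\in\mathcal R_0$. Indeed, choose $a_t$ in the range of $r_t$. Then $(\bar a_t,\bar r_t)$ is matched, so $\nu_t$ is a margin of a nonnegative measure. In particular, $\nu_1$ is a probability law for $(L_1,R_1)$.

For each matched $(\bar a_t,\bar r_t)$, disintegrate $\nu_{t+1}$ with respect to its margin $\nu_t$. This gives a probability kernel for $(l_{t+1},r_{t+1})$ given $\bar l_t$. Construct a new law of $U$ as follows. Draw $(L_1,R_1)$ from $\nu_1$. Then, successively for $t=1,\dots,T$ and each $\bar a_t$, draw the variables indexed by $\bar a_t$ from this kernel if the types already drawn along $\bar a_t$ are matched to it. Otherwise, give these variables fixed values with no defier.

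The new law has no defiers. By forward induction, its joint distribution of $(X^{\bar a},\bar R^{\bar a})$ equals $\nu_{T+1}$ on matched pairs. Only matched pairs contribute to (6), so the new law gives the event $\{\bar Z=\bar z,\bar A=\bar a,X\in B\}$ the probability
$$
\sum_{\bar r\in\mathcal R_0^T}\ \prod_t\mathbb 1\{r_t(z_t)=a_t\}\int_B\prod_t\lambda_t(z_t\mid\bar l_t,\bar a_{t-1})\,d\nu_{T+1}(\cdot\,;\bar a,\bar r).
$$
By the second identity in (9) and by (6), this equals its probability under $P$.

**(iv) implies (ii).** Take a law in $\mathcal M_P$ without defiers. By Lemma A.1(b), $K_{\bar a,\bar s}$ is the part of $Q_{\bar a,\bar s}$ contributed by individuals for whom $\bar a$ is reachable. Set $Y^{\bar a}=0$ whenever $\bar a$ is unreachable. The modified law lies in $\mathcal M_P$ by Lemma A.1(c), and (1) gives $V(g)=\mathbf L(g)$ for every $g$. Setting these outcomes to $1$ instead gives $V(g)=\mathbf U(g)$ for every $g$. Together with (a), this proves (ii) and simultaneous attainment.

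**Part (c).** Starting from the given law, set all unreachable outcomes to $0$. This leaves $\delta$ unchanged, and
$$
V(g)-\mathbf L(g)=\sum_{\bar a,\bar s\in\{0,1\}^T}\mathbb E\Big[Y^{\bar a}\,g(\bar a\,\|\,\bar s,\bar L^{\bar a})\Big(\prod_tq_t-\prod_tk_t\Big)\Big].
$$
By Lemma A.1(b), the integrand vanishes unless there is a defier along $\bar a$. Under balance $|k_t|\le q_t$, so the difference of products is at most $2\prod q_t$. The sum is therefore at most $2\delta$. The upper bound is treated symmetrically.

**Arbitrary designs.** For an initiation regime, $g(\bar a\,\|\,\cdot\,,\bar l)$ is constant on each of the patterns
$$
\bar a\qquad\text{and}\qquad(\bar a_{j-1},1-a_j,*,\dots,*),\quad j=1,\dots,T.
$$
These patterns partition $\{0,1\}^T$. For both $Q$ and $K$, a starred pattern equals the sum over its binary completions. Each listed pattern has at most one override time, so $c=1$ and (a) follows. The proof of (b) used balance only through (a). ∎

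### A.4 Proof of Corollary 1

Sufficiency is Theorem 1(a). Suppose that $\lambda_t(1)\ne1/2$ for some $t$. Choose $u\ne t$ and $\bar a$ such that $\lambda_t(a_t)<1/2$ and $\lambda_u(a_u)\le1/2$. Let $g$ reverse the natural value at times $t$ and $u$ and follow it at all other times. Let $\bar s$ be the binary pattern with $D=\{t,u\}$, so that $c<1$.

The first population in the proof of Proposition 1(c) has a regular observed law, because the second population has no defiers. Its outcomes vanish off $\bar a$, and $g$ assigns $\bar a$ only when the natural values are $\bar s$. Hence $V(g)=c\,\mathbf L(g)<\mathbf L(g)$. ∎

### A.5 Proof of Theorem 2

(a) Taking suprema over $g$ in Theorem 1(a) gives validity, and the two simultaneously attaining laws give sharpness. With finite covariates, $\mathbf L(g)$ is the sum of $\alpha(h_T,a_T)\prod_tg_t(a_t\mid h_t)$ over terminal pairs $(h_T,a_T)$. Maximizing successively over $g_T,\dots,g_1$ gives the first recursion in (4). Minimizing $1-\mathbf U(g)$ gives the second.

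(b) Let $Q(h)$ be the probability of $h$ when $\bar a_{t-1}$ is assigned. Proposition 1 with horizon $t$ gives $e(h):=Q(h)-K(h)\ge0$. Summing over the histories $h'$ that extend $(h,a)$ gives $\sum Q(h')=Q(h)$ and $\sum K(h')=K(h,a)$. Therefore
$$
e(h_{j+1})\le Q(h_j)-K(h_j,a_j)=e(h_j)+K(h_j)-K(h_j,a_j).
$$
Since $e(h_1)=0$, we obtain $0<K(h)\le Q(h)\le M(h)$.

Let $v$ be defined like $\alpha$, with $Q$ in place of $K$. Then $\Delta(h)=\{v(h,1)-v(h,0)\}/Q(h)$. Moreover, $Q(h)-v(h,a)$ satisfies the recursion for $\beta$ with $Q$ in place of $K$. Regularity and Lemma A.1(b) give $K\ge0$, and balance gives $Q\ge K$. Backward induction thus yields
$$
v(h,a)\ge\alpha(h,a)\ge0,\qquad Q(h)-v(h,a)\ge\beta(h,a)\ge0.
$$
It follows that
$$
\Delta(h)=\frac{v(h,1)+\{Q(h)-v(h,0)\}}{Q(h)}-1\ge\frac{\alpha(h,1)+\beta(h,0)}{M(h)}-1. \tag{10}
$$

To attain equality, start from a law in $\mathcal M_P$ without defiers and make two changes. For each $j<t$ such that $\bar a_j$ is unreachable, set $L_{j+1}^{\bar a_j}=l_{j+1}$ and $R_{j+1}^{\bar a_j}\equiv s_{j+1}$. For each unreachable full sequence $\bar a'$, set $Y^{\bar a'}=1-a'_t$. The modified law is in $\mathcal M_P$ and has no defiers.

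Apply Lemma A.1(b) at each horizon up to $t$. The probability that $h$ occurs with $\bar a_{t-1}$ reachable is $K(h)$. The probability that $h_j$ occurs and $\bar a_j$ is the first unreachable initial segment is $K(h_j)-K(h_j,a_j)$. By the first change, all individuals of the latter kind go on to have history $h$. Hence $Q(h)=M(h)$.

By the second change, $y\,dQ=y\,dK$ for sequences with $a'_t=1$, and $(1-y)\,dQ=(1-y)\,dK$ for sequences with $a'_t=0$. Thus $v(h,1)=\alpha(h,1)$ and $Q(h)-v(h,0)=\beta(h,0)$, so (10) is an equality. Exchanging the two treatments at time $t$ gives the upper bound. The identification criterion follows because both bounds are attained. ∎

If defiers are excluded by assumption, Lemma A.1(b) gives $Q\ge K\ge0$ for every design. The attaining laws in Sections A.3 and A.5 have no defiers, so the first claim of Remark 1 follows.

### A.6 Proof of Proposition 2

We reduce from Partition, which asks whether positive integers $b_1,\dots,b_N$ can be split into two sets with equal sums. This problem is NP-complete (Karp, 1972). Let $c_i=4b_i/(7\sum_jb_j)$, so that $\sum c_i=4/7$.

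Take $L_1$ constant, $L_2\in\{\circ_0,\circ_1,1,\dots,N\}$, $\mathcal Y=\{0,3/4,1\}$ and $A_2=Z_2$. Given the instruments, specify $P$ as follows.

- With probability $3/7$, $(A_1,L_2,Y)=(0,\circ_{Z_1},0)$.
- With probability $c_i$, $(A_1,L_2)=(1,i)$. In this case $Y=3/4$ if $A_2=0$, and $Y$ is Bernoulli$(1/2)$ if $A_2=1$.

Consider any law in $\mathcal M_P$. Type $\mathsf0$ has probability zero at time 1, since its value of $L_2^0$ would have to equal both $\circ_0$ and $\circ_1$. Thus compliers, defiers and type $\mathsf1$ have probabilities $3/7$, $3/7$ and $1/7$. After $a_1=1$, everyone is a complier and $Y^{10}=3/4$. Time-1 compliers and defiers have $Y^{00}=Y^{01}=0$.

On $\{S_1=1\}$, assigning $a_1=1$ and continuing optimally contributes $3/7$ to the value, whereas $a_1=0$ contributes at most $1/7$. On $\{S_1=0\}$, assigning $a_1=0$ contributes zero. Let
$$
m_i=\Pr(S_1=0,L_2^1=i),\qquad y_i=\mathbb E\{Y^{11}\mathbb 1(S_1=0,L_2^1=i)\}.
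$$
Then $\sum m_i=3/7$. Since $\Pr(S_1=0\mid U)\le\Pr(S_1=1\mid U)$, we have $m_i\le c_i$ and $y_i\le\min(m_i,c_i/2)$. After $a_1=1$, the natural value $S_2=Z_2$ is uninformative. Hence
$$
V_{\sup}=\frac37+\sum_i\max\Big(y_i,\frac{3m_i}4\Big)\le\frac37+\sum_i\Big(\frac{m_i}2+\frac{c_i}4\Big)=\frac{11}{14}.
$$
Equality requires $m_i\in\{c_i/2,c_i\}$ for every $i$. In that case $\sum_{i:m_i=c_i}c_i=2/7$, which gives a partition.

Conversely, take any $m_i\in[c_i/2,c_i]$ with sum $3/7$. Among individuals with $L_2^1=i$, give time-1 compliers and defiers mass $m_i$ each. Within each of these groups, let mass $c_i/2$ have $Y^{11}=1$ and the rest have $Y^{11}=0$. Give type $\mathsf1$ mass $c_i-m_i$, with $Y^{11}=0$. Set $L_2^0=\circ_1$ for defiers and $L_2^0=\circ_0$ otherwise. Let everyone comply at time 2, with $Y^{10}=3/4$ and $Y^{00}=Y^{01}=0$.

This law generates $P$ and has $y_i=c_i/2$. The choice $m_i=3c_i/4$ shows that $\mathcal M_P$ is nonempty. If a partition exists, taking $m_i=c_i$ on one part and $m_i=c_i/2$ on the other gives $V_{\sup}=11/14$. Finally, $\mathcal M_P$ is compact and $V_{\sup}$ is continuous. The sharp upper bound therefore equals $11/14$ exactly when a partition exists. ∎

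### A.7 Proof of Proposition 3

The stated law has no defiers. By Lemma A.1(b), $\mathbf L(g)$ is the probability that $g$ assigns a reachable sequence with outcome $1$. Likewise, $\mathbf U(g)$ is the probability that the sequence has outcome $1$ or is unreachable. A sequence is unreachable exactly when its first zero lies in block $\theta$.

Let $g$ treat throughout the $m$ blocks and then spell $j-1$, where $j$ is the first block whose natural values were all $1$. This regime always assigns a reachable sequence. It fails only if a block other than $\theta$ has all natural values equal to $1$, which has probability at most $m2^{-2k}=1/m$.

Now let $g$ be an initiation regime. Let $E$ be the event that $\theta\ne1$ and some instrument in block 1 is zero. Then $\Pr(E^c)\le1/m+1/m^2$. On $E$, the natural values in block 1 equal the instruments.

If $g$ assigns a zero in that block, the sequence is reachable and has outcome $0$. Otherwise an override has occurred in block 1. The entire sequence is then a function of that block's instruments and the regime's own randomization, which are independent of $\theta$. For any fixed sequence, at most one value of $\theta$ makes it unreachable or gives outcome $1$. Thus $\mathbf U(g)\le\Pr(E^c)+1/m\le3/m$. ∎

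### A.8 Proof of Proposition 4

Unbiasedness follows from Definition 2. Under balance, the instruments are independent fair coins, independent of $U$. Put
$$
\phi_{\bar a}=\sum_{\bar s\in\{0,1\}^T}g(\bar a\,\|\,\bar s,\bar L^{\bar a})\prod_{t:s_t\ne a_t}(2a_t-1)(2Z_t-1).
$$
Since $\psi_g=\phi_{\bar A}$, we have $\psi_g^2\le\sum_{\bar a}\phi_{\bar a}^2$. For fixed $\bar a$, the products of signs are orthonormal given $U$. Therefore
$$
\mathbb E(\psi_g^2\mid U)\le\sum_{\bar s}\sum_{\bar a}g(\bar a\,\|\,\bar s,\bar L^{\bar a})^2\le\sum_{\bar s}\sum_{\bar a}g(\bar a\,\|\,\bar s,\bar L^{\bar a})=2^T.
$$
The last inner sum equals $1$, as is seen by summing successively over $a_T,\dots,a_1$. Since $0\le Y\le1$, both variance bounds follow.

For the lower bound we use Le Cam's two-point method (Tsybakov, 2009, Chapter 2). Let everyone comply, with constant covariates. Under $P_0$, all potential outcomes are Bernoulli$(1/2)$. Under $P_1$, the mean of $Y^{\bar a}$ is raised by $\eta=\frac14\min\{1,(2^T/n)^{1/2}\}$. The two values of $\mathbf L(\bar a)$ differ by $\eta$.

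Bounding the Bernoulli Kullback–Leibler divergence by the $\chi^2$ divergence gives $\mathrm{KL}(P_1^n\,\|\,P_0^n)\le4n2^{-T}\eta^2\le1/4$. By Pinsker's inequality, the total variation distance is below $1/2$. For any estimate, the squared errors from the two values sum to at least $\eta^2/2$. The average of the two risks is therefore at least
$$
\frac{\eta^2}4\int\min(dP_0^n,dP_1^n)\ge\frac{\eta^2}8=\frac{\min(1,2^T/n)}{128}.\qquad∎
$$

## References

Bai, Y., Huang, S., Moon, S., Shaikh, A. M. and Vytlacil, E. J. (2024). On the identifying power of generalized monotonicity for average treatment effects. arXiv:2405.14104.

Balke, A. and Pearl, J. (1997). Bounds on treatment effects from studies with imperfect compliance. *Journal of the American Statistical Association* 92.

Blackwell, M. and Pashley, N. E. (2023). Noncompliance and instrumental variables for $2^K$ factorial experiments. *Journal of the American Statistical Association* 118.

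Chen, S. and Zhang, B. (2023). Estimating and improving dynamic treatment regimes with a time-varying instrumental variable. *Journal of the Royal Statistical Society, Series B* 85.

de Chaisemartin, C. (2017). Tolerating defiance? Local average treatment effects without monotonicity. *Quantitative Economics* 8.

Han, S. (2024). Optimal dynamic treatment regimes and partial welfare ordering. *Journal of the American Statistical Association* 119.

Kamat, V. (2018). On the identifying content of instrument monotonicity. arXiv:1807.01661.

Karp, R. M. (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations*. Plenum.

Kitagawa, T. (2015). A test for instrument validity. *Econometrica* 83.

Kitagawa, T. (2021). The identification region of the potential outcome distributions under instrument independence. *Journal of Econometrics* 225.

Laurendeau, J. D., Sarvet, A. L. and Stensrud, M. J. (2024). Improved bounds and inference on optimal regimes. arXiv:2404.11510.

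Laurendeau, J. D., Sarvet, L. and Stensrud, M. J. (2026). Optimal sequential decision-making with initiation regimes. arXiv:2609.29844.

Manski, C. F. (1990). Nonparametric bounds on treatment effects. *American Economic Review* 80.

Michael, H., Cui, Y., Lorch, S. A. and Tchetgen Tchetgen, E. J. (2024). Instrumental variable estimation of marginal structural mean models for time-varying treatment. *Journal of the American Statistical Association* 119.

Picchetti, P. (2026). Finite population inference for factorial designs and panel experiments with imperfect compliance. arXiv:2601.16749.

Richardson, T. S. and Robins, J. M. (2013). Single world intervention graphs (SWIGs). Working Paper 128, Center for Statistics and the Social Sciences, University of Washington.

Robins, J. M. (1989). The analysis of randomized and non-randomized AIDS treatment trials using a new approach to causal inference in longitudinal studies. In *Health Service Research Methodology: A Focus on AIDS*.

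Stensrud, M. J., Laurendeau, J. D. and Sarvet, A. L. (2024). Optimal regimes for algorithm-assisted human decision-making. *Biometrika* 111.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
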